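# Robust Sparse Principal Component Analysis via Dimension-Free Sketching

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sparse principal component analysis (SPCA) can be accelerated by sketching the data, and it can be protected against corrupted entries by an entrywise loss such as Huber's. We prove that the two can be combined. For every monotone entrywise loss of at most quadratic growth, every $n\times p$ matrix has a weighted subset of $\widetilde O(k^5\varepsilon^{-2})\log n$ rows that preserves the cost of every $k$-dimensional subspace within a factor $1\pm\varepsilon$. The size does not depend on $p$, and one subset serves all regularizers of the loadings. For the $\ell_q$ losses with $0\le q\le2$, it does not depend on $n$ either. For the Huber loss, the factor $\log n$ and the exponent of $\varepsilon$ are optimal. Sketching both rows and columns reduces robust SPCA with $\ell_0$-penalized loadings to a small submatrix, which gives an approximation scheme for its global minimum.

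## 1 Introduction

Measurements of flows, climate and biological systems often have tens of thousands of variables but only a few underlying modes. Sparse principal component analysis (SPCA) looks for modes that involve few variables, so that they can be interpreted [2, 3]. Two obstacles arise in practice. The data are too large to refit for every choice of regularizer, and individual entries may be grossly wrong.

Erichson et al. [1] address each obstacle within the variable projection framework. For large data, they compress the matrix once and optimize the value function of the compressed matrix. For corrupted data, they replace least squares by the entrywise Huber loss. The two methods remain separate: the compression is an orthogonal projection, which suits least squares but spreads a bad entry over a whole column. This raises the question of whether a robust value function can be compressed at all.

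When residuals are measured by their Euclidean length, the answer is well understood. For least squares, $O(k/\varepsilon^2)$ weighted rows preserve the cost of all $k$-dimensional subspaces [4, 5]. Sohler and Woodruff [6] obtained dimension-free summaries for other powers of the Euclidean distance, and later work gave row subsets of nearly optimal size [7, 8, 9]. These objectives are rotation invariant. They discount outlying observations, but they cannot discount one entry and retain the rest of its row.

For entrywise losses, sketches are known for regression with a fixed design [10]. Results on low-rank approximation aim at a single good fit. Small subsets span a fit within a factor $\mathrm{poly}(k)$ of the optimum [11, 12, 13]. Approximation schemes exist for $\ell_q$ with $0\le q<2$ or $q$ even, with an exponent of $n$ that grows with $k/\varepsilon$ [14, 15, 16]. A faster scheme for $1\le q<2$ returns rank $3k$ [17]. None of these results preserves the whole objective, as is needed when a regularizer is added afterwards. The general sampling theory of [18] pays for all $pk$ parameters of a subspace, so it gives no compression when $p>n$.

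**Contributions of this work.** We prove that the entrywise robust value function has a sketch whose size is independent of the number of variables (Theorem 1). There is no assumption on the data, and the loss need not be convex or continuous. To our knowledge, no such result was known even for the $\ell_1$ loss. We show that the dependence on $n$ and $\varepsilon$ is essentially optimal (Theorem 2). We then obtain a global approximation scheme for robust SPCA with an $\ell_0$ penalty (Theorem 3). The main new ingredient is an entropy bound for the projected loss that does not involve $p$ (Lemma 3).

**Organization.** Section 2 reviews robust losses and variable projection. Section 3 defines sketches and relates them to SPCA. Section 4 presents the algorithm and the theorems, and Section 5 discusses them. The proofs are in the appendices.

**Notation.** The data matrix $X\in\mathbb R^{n\times p}$ has rows $x_1,\dots,x_n$, and $k\le p$ is the target rank. We write $\|\cdot\|$ for the Euclidean norm and $\|\cdot\|_0$ for the number of nonzero entries. A loss applied to a vector or matrix is summed over the entries. The letter $C$ and the symbol $O(\cdot)$ refer to absolute constants, and $\widetilde O(y)$ means $O(y\log^{C}y)$.

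## 2 Background

### 2.1 Robust Losses

**Definition 1 (Robust loss).** A nonzero even function $\rho:\mathbb R\to[0,\infty)$ with $\rho(0)=0$ is a *robust loss* if, on $(0,\infty)$, $\rho(y)$ is nondecreasing and $\rho(y)/y^2$ is nonincreasing.

The main example is the Huber loss with threshold $\kappa>0$,
$$
\rho_{\mathrm H}(y)=\min_s\ \tfrac12(y-s)^2+\kappa|s|=\begin{cases}y^2/2,&|y|\le\kappa,\\ \kappa|y|-\kappa^2/2,&|y|>\kappa.\end{cases}
$$
Other examples are the truncated quadratic, the Cauchy loss, Tukey's biweight, and $|y|^q$ for $0\le q\le2$. Here $|y|^0$ is the indicator of $y\ne0$.

### 2.2 Variable Projection

A rank-$k$ model $X\approx ZA^\top$ has scores $Z\in\mathbb R^{n\times k}$ and loadings $A\in\mathbb R^{p\times k}$. Projecting out the scores gives the value function
$$
v(A)=\inf_Z\rho(X-ZA^\top)=\sum_{i=1}^n f_A(x_i),\qquad f_A(x)=\inf_{z\in\mathbb R^k}\rho(x-Az).
$$
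For least squares, $f_A$ is a quadratic form in $x$, so matrix concentration applies. For a general robust loss, the best $z$ depends nonlinearly on $x$, and each row has its own set of outlying entries.

## 3 Problem Formulation for Sketching Robust SPCA

For weights $w\in[0,\infty)^n$, let $v_w(A)=\sum_iw_if_A(x_i)$. The *size* of $w$ is $\|w\|_0$.

**Definition 2 (Sketch).** The weights $w$ form an *$\varepsilon$-sketch*, also called a strong coreset, if
$$
|v_w(A)-v(A)|\le\varepsilon\,v(A)\qquad\text{for all }A\in\mathbb R^{p\times k}.
$$

### 3.1 Sparse Loadings

The robust version of the formulation of Shen and Huang [3] is
$$
\min_{Z,A}\ \rho(X-ZA^\top)+\psi(A). \tag{1}
$$
Here $\psi$ is any regularizer with values in $[0,\infty]$, so it may also encode constraints such as $A^\top A=I$. If $w$ is an $\varepsilon$-sketch, a minimizer of $v_w+\psi$ is optimal for $v+\psi$ within the factor $(1+\varepsilon)/(1-\varepsilon)$. The same weights work for every $\psi$, and hence along an entire regularization path.

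### 3.2 Sparse Weights

The formulation in [1], which builds on [2], is
$$
\min_{A,B}\ \rho(X-XBA^\top)+\psi(B)\quad\text{subject to }A^\top A=I. \tag{2}
$$
Its value function cannot be preserved by dropping rows. Take $X=I$, drop row $i$, and let $B_{i1}\to\infty$. The Huber cost diverges, while the retained rows see no change.

One can drop columns from the loss instead. A sketch of $X^\top$ preserves $\inf_A\rho(X-XBA^\top)$ for all $B$, where the infimum is unconstrained. Suppose that $\psi$ penalizes or bounds the number of active variables, that is, the number of nonzero rows of $B$. Then the constraint in (2) is immaterial: a QR factorization $A=QR$ gives $BA^\top=(BR^\top)Q^\top$ and activates no new variable. For such $\psi$, a sketch of $X^\top$ therefore transfers near-optimal solutions to (2) itself.

## 4 Dimension-Free Algorithms for Robust SPCA

### 4.1 Sketching via Repeated Halving

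We build the sketch by repeatedly discarding a constant fraction of the rows, in the manner of Talagrand [19]. Each step first sets aside the rows that could dominate the cost of some subspace. Following Varadarajan and Xiao [20], we find them by fitting a rough low-rank model and peeling off extremal subsets of its scores.

These subsets are volumetric spanners [21, 22], which were applied to entrywise losses in [13]. A *spanner* of a finite family of vectors is a subfamily that expresses every member with a coefficient vector of Euclidean norm at most one.

> **Algorithm 1: One halving step on $n$ rows**
>
> 1. Fit $x_i=L\lambda_i+e_i$ with $L\in\mathbb R^{p\times30k}$, as in Appendix B.4. Let $I$ contain the $\lceil n/2\rceil$ rows with the smallest $\rho(e_i)$.
> 2. Repeat $\lfloor n/(360k)\rfloor$ times: remove from $I$ a spanner of $(\lambda_i)_{i\in I}$ with at most $90k$ members.
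> 3. Split $I$ into two parts by independent random signs.
> 4. Delete the part with the larger total weight, and double the weights in the other part.

**Theorem 1 (Dimension-free sketches).** *Let $0<\varepsilon\le1/2$ and $M=Ck^5\varepsilon^{-2}\log^4(k/\varepsilon)$. The following statements hold for every $X\in\mathbb R^{n\times p}$, with integer weights of sum at most $n$.*

*(a) For every robust loss, there is an $\varepsilon$-sketch of size at most $M(1+\log_2n)$.*

*(b) For $\rho(y)=|y|^q$ with $0\le q\le2$, there is an $\varepsilon$-sketch of size at most $M$.*

*(c) For the Huber loss and $0<\eta<1$, there are weights of size $O(M\log(M/\eta))$ such that*
$$
|v_w(A)-v(A)|\le\varepsilon\,v(A)+\eta\kappa^2np\qquad\text{for all }A.
$$

*(d) Except for $q=0$ in (b), such weights can be computed with probability at least $9/10$, with $M$ replaced by $\widetilde O(k^6\varepsilon^{-2})$ in (b) and by $\widetilde O(k^6\varepsilon^{-2}\log\log n)$ in (a) and (c). The computation uses polynomially many arithmetic operations and calls to a routine that solves $\rho$-regression with $O(k)$ unknowns within a factor two.*

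The proof is in Appendix B. For the Huber and $\ell_1$ losses, regression is a convex quadratic or linear program, so (d) runs in polynomial time.

Part (c) covers the usual practice of setting $\kappa$ near the noise level. If an optimal rank-$k$ fit leaves a fraction $\pi$ of its residuals above $\kappa$ in magnitude, then $v\ge\pi\kappa^2np/2$ everywhere. Taking $\eta=\varepsilon\pi/2$ gives a $2\varepsilon$-sketch whose size depends only on $k$, $\varepsilon$ and $\pi$.

The proof removes $p$ as follows. We show that the costs of all rows under one subspace can be recovered from a few sampled columns. Naming an arbitrary column would take $\log p$ bits. However, where the subspace changes the fit by much more than the residuals $e_i$, the residuals can be ignored and the column need not be named. The other columns are sampled from a distribution with bounded density relative to one fixed measure. The cost of naming them then depends only on that density bound.

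### 4.2 Optimality

**Theorem 2 (Lower bound).** *For every $k\ge2$ there is $c_k>0$ with the following property. If $\varepsilon<c_k$ and $n\ge\varepsilon^{-6}$, there is a matrix with $n$ rows for which every $\varepsilon$-sketch for the Huber loss has size at least*
$$
c_k\,\varepsilon^{-2+6/(k+2)}\,\frac{\log n}{\log(1/\varepsilon)} .
$$
*For the $\ell_1$ loss, the same holds without the last factor.*

The proof is in Appendix C. Thus the factor $\log n$ in Theorem 1(a) is necessary, and the additive term in (c) cannot be dropped. No exponent of $1/\varepsilon$ below two works for all $k$.

### 4.3 Global Optimization of Robust SPCA

The proof of Theorem 1 also allows an $\ell_0$ penalty on the projected variable. We can therefore sketch the rows with the scores projected out, and then sketch the columns with the sparse loadings projected out. Only a small weighted submatrix remains.

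**Theorem 3 (Approximation scheme).** *Consider (1) with the Huber loss, $\psi(A)=\alpha\|A\|_0$, $\alpha>0$, and rational input. Let $\Phi_*$ be its infimum. For $\varepsilon,\eta\in(0,1/2]$, a randomized algorithm finds, with probability at least $4/5$, a pair $(Z,A)$ with objective at most*
$$
(1+\varepsilon)\Phi_*+\eta\kappa^2np .
$$
*Its running time is $\exp(\mathrm{poly}(k/\varepsilon,\log(1/\eta)))$ times a fixed polynomial in the input length. For the $\ell_1$ loss, the same holds without the additive term.*

The proof is in Appendix D. The output has rank at most $k$, and the exponent of the input length does not depend on $k$ or $\varepsilon$.

## 5 Discussion

We have shown that entrywise robustness is compatible with compressing the data once. In particular: (i) the size of a sketch need not depend on the number of variables; (ii) the number of observations costs at most a logarithm, which is necessary for the Huber loss and absent for power losses; and (iii) robust SPCA with $\ell_0$-penalized loadings can be approximated globally. These are worst-case guarantees, and we do not claim that their constants are practical.

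**Methodological extensions.** We do not know the correct power of $k$. For nonconvex losses the sketches always exist, but our construction is only as fast as the regression routine. It also remains open to sketch (2) when an entrywise penalty on $B$ interacts with the orthogonality constraint.

**Applications.** The sketch consists of original observations, so corrupted entries stay isolated. Since $v$ is additive over rows, sketches of separate batches combine into a sketch of their union. Data held at different sites can therefore be compressed before a regularizer is chosen.

## Appendix A: Technical Preliminaries

### A.1 Setting

We work in slightly greater generality, as Theorem 3 requires. Coordinate $j$ may have its own robust loss $\rho_j$, and $\rho(y)=\sum_j\rho_j(y_j)$ for $y\in\mathbb R^p$. For a fixed $\alpha\ge0$, put
$$
f_A(x)=\inf_z\ \rho(x-Az)+\alpha\|z\|_0 .
$$
Write $f^0_A$ for the case $\alpha=0$, which is the case in Theorem 1. We assume that $\rho(x_i)\ge\alpha$ for all rows. Then
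$$
\max\{\alpha,f_A^0(x_i)\}\le f_A(x_i)\le f_A^0(x_i)+k\alpha. \tag{3}
$$

### A.2 Losses and Spanners

**Lemma 1.** *Each $\rho_j$, and also $\rho$, satisfies:*

*(i) $\sqrt{\rho(y+y')}\le\sqrt{\rho(y)}+\sqrt{\rho(y')}$, and hence $\rho(y+y')\le2\rho(y)+2\rho(y')$;*

*(ii) $\rho(\sum_bc_by_b)\le\sum_b\rho(y_b)$ whenever $\|c\|\le1$.*

*Moreover, for $s\ge0$ the set $\{y:\rho_j(y)>s\}$ equals $\{y:|y|>\theta\}$ for some $\theta\in[0,\infty]$.*

*Proof.* The function $\sqrt{\rho_j(y)}/y$ is nonincreasing on $(0,\infty)$, so $\sqrt{\rho_j}$ is subadditive there. Monotonicity and evenness give (i) for scalars, and Minkowski's inequality gives it for vectors.

For scalars $y_b$ with $R^2=\sum_by_b^2>0$, we have
$$
\rho_j\Big(\sum_bc_by_b\Big)\le\rho_j(R)=\sum_by_b^2\,\frac{\rho_j(R)}{R^2}\le\sum_b\rho_j(y_b).
$$
Summing over $j$ gives (ii). Finally, the two monotonicity conditions force $\rho_j$ to be continuous on $(0,\infty)$, so its sublevel sets are closed symmetric intervals. ∎

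**Lemma 2 ([22]).** *Every finite family in $\mathbb R^d$ has a spanner with at most $3d$ members, and one can be found in polynomial time.*

We recall the argument. Work in the span of the family, take $3d$ members $y_b$ that span it, and set $G=\sum_by_by_b^\top$. The shortest coefficient vector of $y$ has squared norm $y^\top G^{-1}y$. If this exceeds one, adding $y$ more than doubles $\det G$. One of the $3d+1$ vectors then has leverage below $1/3$, and removing it retains more than $2/3$ of the determinant. Each exchange thus gains a factor $4/3$, and the process ends at a spanner.

### A.3 Counting Tools

We use three standard facts. Signs take values in $\{-,0,+\}$.

**(F1)** A family of $s$ affine functions on $\mathbb R^r$ has at most $(2s+1)^r$ sign vectors.

**(F2)** A family of $s$ polynomials of degree at most $D$ in $T$ variables has at most $(CsD)^T$ sign vectors [23].

**(F3)** Suppose a class of events cuts out at most $\Pi$ subsets of any $N$ points. Then, except with probability $8\Pi e^{-N\beta^2/32}$, the frequencies of all its events in $N$ independent samples are within $\beta$ of their probabilities [24, Theorem 12.5].

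## Appendix B: Proof of Theorem 1

### B.1 Entropy of the Projected Loss

The proof of the next lemma draws on Maurey's empirical method [25], uniform median-of-means estimation [26], and sign-pattern counting [27].

**Lemma 3.** *Let $m\ge2$ and $x_i=L\lambda_i+e_i$ for $i\le m$, where $\lambda_i\in\mathbb R^{30k}$ and $\rho(e_i)\le\tau$. Let*
$$
\mathcal H=\Big\{\big(\min\{f_A(x_i)/t,\,1\}\big)_{i\le m}\ :\ A\in\mathbb R^{p\times k},\ t\ge\tau,\ t>0\Big\}.
$$
*For $0<\delta\le1$, the set $\mathcal H$ has a $\delta$-net in the maximum norm with at most $\exp\big(Ck^4\delta^{-2}\log^2(mk/\delta)\big)$ elements.*

*Proof.* After rescaling $\delta$, it suffices to bound the size of a subset of $\mathcal H$ whose pairwise distances exceed $30\delta$, for $\delta\le1/30$. Set
$$
R=\frac{mk}{\delta},\qquad r=93k,\qquad S=4r+1,\qquad Q=\Big\lceil\frac{4rm}{\delta^2}\Big\rceil,\qquad u_j=\frac1m\sum_{i\le m}\rho_j(e_{ij}).
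$$
Then $\sum_ju_j\le\tau$ and $\rho_j(e_{ij})\le mu_j$. For $u_j>0$, define the step function
$$
\hat\rho_j(y)=\delta u_j\sum_{\ell=1}^{H}\mathbf 1\{\rho_j(y)>\ell\delta u_j\},\qquad H=\lceil2(m+Q)/\delta\rceil .
$$
It is within $\delta u_j$ of $\rho_j(y)$ whenever $\rho_j(y)\le2(m+Q)u_j$. None of these objects depends on $A$ or $t$. In Steps 1–4, we fix $(A,t)$ and the corresponding $h\in\mathcal H$.

**Step 1: Restricting the scores to a ball.** For each $i$ with $f_A(x_i)<t$, choose $z_i$ whose cost is at most $\min\{t,f_A(x_i)+\delta t\}$. Take a spanner of the vectors $(\lambda_i,z_i)\in\mathbb R^{31k}$, and pad it with zero vectors to $r$ members. Let $\Lambda\in\mathbb R^{30k\times r}$ and $\Gamma\in\mathbb R^{k\times r}$ hold the two blocks of these vectors as columns. Put $G=L\Lambda-A\Gamma$, with rows $g_j^\top$.

Every nonzero column of $G$ has the form $(x_i-Az_i)-e_i$, so its loss is at most $4t$. With $s_j=\sum_{b\le r}\rho_j(G_{jb})$, Lemma 1 gives
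$$
\sum_js_j\le4rt,\qquad \rho_j(g_j^\top c)\le s_j\quad\text{for }\|c\|\le1. \tag{4}
$$
Let $\mathcal C_i=\{c:\|c\|\le1,\ \Lambda c=\lambda_i\}$, and define
$$
\phi_i(c)=\rho(e_i+Gc)/t,\qquad \bar\alpha=\min\{\alpha/t,1\}.
$$
For $c\in\mathcal C_i$ we have $x_i-A\Gamma c=e_i+Gc$. Every chosen $z_i$ equals $\Gamma c$ for some $c\in\mathcal C_i$. Hence, with $\inf\emptyset=\infty$,
$$
\Big|h_i-\min\Big\{1,\ \inf_{c\in\mathcal C_i}\big(\phi_i(c)+\bar\alpha\|\Gamma c\|_0\big)\Big\}\Big|\le\delta\qquad\text{for all }i\le m. \tag{5}
$$

**Step 2: Sampling one column.** Call column $j$ *anchored* if $u_j>0$ and $s_j\le Qu_j$, and *free* otherwise. Free columns satisfy $u_j\le s_j/Q$, so
$$
\sum_{j\text{ free}}\rho_j(e_{ij})\le\frac mQ\cdot4rt\le\delta^2t\qquad\text{for every }i. \tag{6}
$$
For a free column, set $\sigma_j=s_j$. For an anchored column, set $\sigma_j=\nu_ju_j$, where $\nu_j=\max\{1,\lceil s_j/u_j\rceil\}\le Q$. Then $\sigma_j\ge s_j$ and $\sum_j\sigma_j\le St$.

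A *draw* selects column $j$ with probability $\sigma_j/(St)$, and selects nothing with the remaining probability. If $j$ is free, it also selects a level $s$ uniformly in $[0,\sigma_j]$. Define
$$
Y_i(c)=\begin{cases}S\,\big[\hat\rho_j(e_{ij}+g_j^\top c)-\rho_j(e_{ij})\big]/(\nu_ju_j),&j\text{ anchored},\\ S\cdot\mathbf 1\{\rho_j(g_j^\top c)>s\},&j\text{ free},\\ 0,&\text{nothing selected}.\end{cases}
$$
Fix $i$ and $\|c\|\le1$. Abbreviate $\phi=\phi_i(c)$ and
$$
a_j=\rho_j(e_{ij}+g_j^\top c),\qquad a_j'=\rho_j(e_{ij}),\qquad a_j''=\rho_j(g_j^\top c).
$$
On anchored columns $a_j\le2(m+Q)u_j$, so the rounding errors of the $\hat\rho_j$ sum to at most $\delta t$. Apart from these errors,
$$
\rho(e_i)+t\,\mathbb EY_i(c)-t\phi=\sum_{j\text{ free}}(a_j'+a_j''-a_j).
$$
By Lemma 1(i) and (6), the square roots of $\sum_{\text{free}}a_j''$ and $\sum_{\text{free}}a_j$ differ by at most $\delta\sqrt t$. Therefore
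$$
\big|\rho(e_i)/t+\mathbb EY_i(c)-\phi\big|\le\delta+2\delta^2+2\delta\sqrt\phi\le4\delta(1+\phi). \tag{7}
$$
Lemma 1(i) and (4) also give $(a_j-a_j')^2\le2\sigma_j(a_j+a_j')$ and $a_j''\le2(a_j+a_j')$. Since $u_j\le\sigma_j$ on anchored columns,
$$
\mathbb EY_i(c)^2\le\frac St\Big[\sum_{j\text{ anchored}}\frac{2(a_j-a_j')^2+2\delta^2u_j^2}{\sigma_j}+\sum_{j\text{ free}}a_j''\Big]\le6S(1+\phi). \tag{8}
$$

**Step 3: A uniform estimate.** Take $N$ independent groups of $b=\lceil24S/\delta^2\rceil$ independent draws, with $N$ odd. Let $\widehat Y_i(c)$ be the median of the group means. By (8) and Chebyshev's inequality, a group mean differs from $\mathbb EY_i(c)$ by more than $\delta(1+\phi_i(c))$ with probability at most $1/4$.

Consider the events that a group mean is above, or below, a number $y$, indexed by $(i,c,y)$. For fixed draws and fixed $i$, Lemma 1 shows that the $N$ means depend on $c$ only through the signs of at most $2bNH$ affine functions. By (F1), these events cut out at most $2(N+1)m(4bNH+1)^r$ subsets of the groups.

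Since $b,H\le R^{O(1)}$, we can choose $N=O(k\log R)$ so that (F3) with $\beta=1/5$ fails with probability at most $1/2$. When it does not fail, fewer than half of the means lie on either side of the Chebyshev interval, so the median lies inside it. Together with (7), this gives
$$
\big|\rho(e_i)/t+\widehat Y_i(c)-\phi_i(c)\big|\le5\delta\,(1+\phi_i(c))\qquad\text{for all }i\text{ and }\|c\|\le1. \tag{9}
$$
Call the draws *successful* if (9) holds. This has probability at least $1/2$.

**Step 4: Decoding.** Round $\tau/t$ down to a multiple $\hat\tau$ of $\delta$, and round $\bar\alpha$ down to a multiple $\hat\alpha$ of $\delta/k$. With $0/0=0$, define
$$
\hat h_i=\min\Big\{1,\ \inf_{c\in\mathcal C_i}\Big(\hat\tau\,\frac{\rho(e_i)}{\tau}+\widehat Y_i(c)+\hat\alpha\|\Gamma c\|_0\Big)\Big\}. \tag{10}
$$
Suppose the draws are successful. If the expression minimized in (5) has value $y\ge0$ at $c$, the expression in (10) is within $7\delta(1+y)$ of it. After truncation at one, they differ by at most $14\delta$. Thus $\|\hat h-h\|_\infty\le15\delta$.

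**Step 5: Counting the decoded vectors.** The *label* of a draw is $j$ if it selects an anchored column $j$, and is $0$ otherwise. Fix a sequence of $bN$ labels. We count the vectors $\hat h$ that can arise with these labels, over all $A$ and $t$.

By Lemma 1, a draw with label $0$ contributes either zero or $S\cdot\mathbf 1\{|g^\top c|>\theta\}$, for some vector $g$ and finite $\theta$. Hence (10) is determined by two kinds of data:

- *Discrete data:* $\hat\tau$, $\hat\alpha$, the integers $\nu$ of the anchored draws, and which draws with label $0$ contribute zero. There are $R^{O(bN)}$ choices.
- *Real parameters:* $\Lambda$, $\Gamma$, the vectors $g$ of the draws, and the thresholds $\theta$ of the free draws. There are $T=O(kbN)$ of them.

Fix the discrete data. For each $i$, the objective in (10) and the constraint $\Lambda c=\lambda_i$ depend only on the signs of $R^{O(1)}$ affine functions of $c$. These are:

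- the functions $e_{ij}+g^\top c\pm\theta_{j\ell}$, where the $\theta_{j\ell}$ are the fixed finite thresholds of $\hat\rho_j$;
- the functions $g^\top c\pm\theta$;
- the coordinates of $\Gamma c$ and of $\Lambda c-\lambda_i$.

Their coefficients are affine in the real parameters. The objective is also lower semicontinuous in $c$, because it is built from indicators of open sets by nonnegative combinations, addition of constants, and a median.

Let $c\in\mathcal C_i$, and consider the set of points with the same signs as $c$. Let $c^*$ be the point of least norm in its closure. Then $c^*\in\mathcal C_i$, and lower semicontinuity shows that the objective at $c^*$ is no larger than at $c$. Moreover, $c^*$ is the least-norm common zero of the affine functions that vanish at it. So the infimum in (10) may be restricted to the feasible points among the candidates
$$
c_J=-W_J^\top(W_JW_J^\top)^{-1}y_J .
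$$
Here $c\mapsto W_Jc+y_J$ ranges over subfamilies of at most $r$ functions with independent linear parts, and $c_\emptyset=0$.

For any subfamily $J$ of at most $r$ functions, let $D_J=\det(W_JW_J^\top)\ge0$. Consider $D_J$, the product $D_J(1-\|c_J\|^2)$, and $D_J$ times the value of each affine function at $c_J$. These extend to polynomials of degree $O(k)$ in the real parameters. Their signs determine whether $c_J$ is defined, whether it is feasible, and its objective value. Over all $i$ and $J$ there are $R^{O(k)}$ such polynomials. By (F2), the number of possible $\hat h$ for one label sequence is at most
$$
K=R^{O(bN)}R^{O(kT)}\le\exp\big(Ck^4\delta^{-2}\log^2R\big).
$$

**Step 6: Removing the dimension.** Define a measure on labels by $\mu(0)=1$ and $\mu(j)=Qu_j/\tau$. Its total mass is at most $1+Q$. For every $(A,t)$, the probability of each label is at most its $\mu$-mass, because $t\ge\tau$.

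Let $\mathcal P\subset\mathcal H$ have pairwise distances above $30\delta$, and choose one pair $(A,t)$ for each $h\in\mathcal P$. Let $\Omega_h$ be the set of label sequences of its successful draws. Step 3 gives $\mu^{\otimes bN}(\Omega_h)\ge1/2$.

A decoded vector is within $15\delta$ of at most one member of $\mathcal P$. By Steps 4 and 5, each label sequence therefore belongs to at most $K$ of the sets $\Omega_h$. It follows that
$$
\tfrac12|\mathcal P|\le\sum_{h\in\mathcal P}\mu^{\otimes bN}(\Omega_h)\le K(1+Q)^{bN}.
$$
Since $bN\log(1+Q)=O(k^2\delta^{-2}\log^2R)$, the lemma follows. ∎

### B.2 One Halving Step

In this subsection, $x_1,\dots,x_n$ are the rows given to Algorithm 1. Put $V(A)=\sum_if_A(x_i)$ and $V_*=\inf_A\sum_if^0_A(x_i)$, so that $V(A)\ge V_*$.

**Lemma 4.** *Let $n\ge360k$ and $\gamma\ge1$. Suppose the rows selected in line 1 satisfy $\rho(e_i)\le\gamma V_*/n$. After line 2, we have $|I|\ge n/4$ and*
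$$
f_A(x_i)\le C\gamma k\,V(A)/n\qquad\text{for all }i\in I\text{ and all }A. \tag{11}
$$
*For independent uniform signs $\xi_i$,*
$$
\mathbb E\sup_{A:\,V(A)>0}\frac{\big|\sum_{i\in I}\xi_if_A(x_i)\big|}{V(A)}\le C\big(\gamma+\sqrt{\gamma k}\big)\frac{k^2\log^2n}{\sqrt n}. \tag{12}
$$

*Proof.* Line 2 removes at most $n/4$ rows, so $|I|\ge n/4$. Let $i$ be a remaining row and $\mathcal T$ any removed spanner. Lemma 1 gives
$$
f^0_A(L\lambda_i)\le\sum_{b\in \mathcal T}f^0_A(L\lambda_b)\le2\sum_{b\in \mathcal T}\big(f_A^0(x_b)+\rho(e_b)\big).
$$
There are at least $n/(720k)$ disjoint spanners. Averaging over them gives $f_A^0(L\lambda_i)\le C\gamma kV(A)/n$. By (3), we have $f_A(x_i)\le2f_A^0(L\lambda_i)+2\rho(e_i)+k\alpha$ and $\alpha\le V(A)/n$. This proves (11).

Let $t_\ell=2^\ell\gamma V(A)/n$ and $f=(f_A(x_i))_{i\in I}$. By (11), there is an index $\ell_*$, independent of $A$ and with $2^{\ell_*}=O(k)$, such that
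$$
f=\sum_{\ell=0}^{\ell_*}t_\ell\,y^{\ell},\qquad y^0=\frac{\min\{f,t_0\}}{t_0},\qquad y^\ell=\frac{\min\{f,t_\ell\}-\min\{f,t_{\ell-1}\}}{t_\ell}\quad(\ell\ge1).
$$
The vector $y^\ell$ has entries in $[0,1]$. At most $n_\ell$ of them are nonzero, where $n_0=n$ and $n_\ell=2^{1-\ell}n/\gamma$ for $\ell\ge1$.

Apply Lemma 3 with $\tau=\gamma V_*/n$. We have $y^0\in\mathcal H$ and $y^\ell\in\mathcal H-\frac12\mathcal H$ for $\ell\ge1$. So for $0\le j\le\lceil\log_2n\rceil$, the set of all $y^\ell$ contains a $2^{-j}$-net of itself with at most $\exp(Ck^44^j\log^2n)$ points.

Write $y^\ell$ as the telescoping sum of its approximations in these nets, plus a remainder. The $j$th increment has Euclidean norm $O(2^{-j}\sqrt{n_\ell})$. For $K$ vectors of norm at most $a$, the expected maximum absolute inner product with $\xi$ is at most $a\sqrt{2\log(2K)}$. Each $j$ therefore contributes $O(k^2\sqrt{n_\ell}\log n)$. The remainder contributes at most $2n_\ell/n$. Hence
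$$
\mathbb E\sup_A|\langle\xi,y^\ell\rangle|\le Ck^2\sqrt{n_\ell}\,\log^2n .
$$
Multiplying by $t_\ell/V(A)=2^\ell\gamma/n$ and summing over $\ell$ gives (12). ∎

A fit with $\gamma=4$ always exists. Take a rank-$k$ fit of loss at most $2V_*$, pad $L$ with zero columns, and use Markov's inequality. If $V_*=0$, the rows have rank at most $k$ and an exact fit exists.

With probability at least $3/4$, each sign class contains at least a third of $I$. By (12), some such balanced split changes the total cost by at most
$$
\Delta(n)\,V(A)\quad\text{for all }A,\qquad \Delta(n)=Ck^{5/2}n^{-1/2}\log^2n. \tag{13}
$$
Line 4 never increases the total weight.

### B.3 Iterating the Halving Step

**Part (a).** Start with unit weights. Weights remain powers of two, and rows of equal weight form a *class*. We proceed in rounds, maintaining a bound $b$ on the size of every class. Initially $b=n$.

In one round, apply the halving step within each class until at most $b/4$ of its members remain. Rows whose weight is doubled join the next class only at the end of the round. Each step removes at least a quarter of the current members, so five steps per class suffice. At most $b/2$ rows are promoted from a class. The new bound is therefore $3b/4$.

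By (13), a round multiplies the weighted cost of every $A$ by $1\pm O(\Delta(b))$. Stop when $b\le M$. The values of $b$ decrease geometrically, so the relative errors sum to $O(\Delta(M))$. This is at most $\varepsilon/2$ when the constant in $M$ is large enough, and the product of the factors then lies in $[1-\varepsilon,1+\varepsilon]$. The total weight is at most $n$, so there are at most $1+\log_2n$ classes, each with at most $M$ rows.

**Part (b).** Let $\alpha=0$ and $\rho_j(y)=\omega_j|y|^q$, with $\omega_j>0$ and $0<q\le2$. Then $w_if_A(x_i)=f_A(w_i^{1/q}x_i)$. We may therefore apply the halving step to all rescaled rows together, whatever their weights. Each step deletes at least a twelfth of the rows. Stop when at most $M$ remain. The errors again sum to $O(\Delta(M))$.

For $q=0$, note that $M$ does not depend on $q$, and that there are finitely many integer weight vectors of sum at most $n$. One of them works along a sequence $q\downarrow0$. It remains to check that $f_A(x)$ converges to its value at $q=0$.

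For $0<q\le1$, the loss is concave and nonnegative on the intersection of $x+\operatorname{range}A$ with each closed orthant. Its minimum is thus attained at a vertex of one of these polyhedra. The vertices form a finite set independent of $q$, so the lower limit is at least the $\ell_0$ distance. Evaluating at an $\ell_0$ minimizer gives the matching upper limit.

**Part (c).** Let $\rho_j=\omega_j\rho_{\mathrm H}$ and $P=\sum_j\omega_j$. In Theorem 1, $P=p$. Let $g_A(x)=\min_z\kappa\sum_j\omega_j|x_j-(Az)_j|$. Since $0\le\kappa|y|-\rho_{\mathrm H}(y)\le\kappa^2/2$, we have
$$
|f_A(x)-g_A(x)|\le D:=\kappa^2P/2+k\alpha .
$$
Put $\varepsilon'=\varepsilon/4$ and $\eta'=\min\{\eta/2,\varepsilon/(12k)\}$. Apply (a) with accuracy $\varepsilon'$, obtaining classes of size at most $M'=O(M)$. Call a row *light* if its weight is at most $\eta'n/(2M')$. The light rows have total weight at most $\eta'n$. The other rows occupy $O(\log(M/\eta))$ classes.

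Apply (b) with $q=1$ and accuracy $\varepsilon'$ to the light rows. This leaves at most $M'$ of them and does not increase their total weight. Before this step, their total $g_A$-cost is at most $(1+\varepsilon')v(A)+\eta'nD$. Passing from $f_A$ to $g_A$ and back costs at most $2\eta'nD$. Using $n\alpha\le v(A)$, the overall error is at most
$$
3\varepsilon'v(A)+3\eta'nD\le\varepsilon\,v(A)+\eta\kappa^2nP .
$$
For the losses $\rho_j(y)=\omega_j|y|$, the same argument applies with $D=k\alpha$ and gives no additive term.

### B.4 Computation

We implement line 1 by a sampling argument adapted from [11, 12]. Draw $30k$ rows independently and uniformly, and use them as the columns of $L$.

For the analysis, fix a rank-$k$ fit with residuals $e_i^*$ of total loss at most $2V_*$, and draw one more row $x$. The scores of the $30k+1$ draws have a spanner with at most $3k$ members. If we choose it by a symmetric rule, it avoids the last draw with probability at least $9/10$. In that case
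$$
x-\sum_bc_bx_b=e^*-\sum_bc_be_b^*\qquad\text{for some }\|c\|\le1 .
$$
By Lemma 1, the loss of this vector is at most twice the total residual loss of the draws. By Markov's inequality, this is at most $40(30k+1)V_*/n$ with probability at least $9/10$.

The expected fraction of rows that cannot be fitted within this bound is therefore at most $1/5$. So with probability at least $3/5$, at least half of the rows can. Repeat the draw logarithmically many times in the original number of rows. Each time, regress all rows within a factor two, and keep the draw with the smallest median residual. With probability at least $0.99$, this gives $\gamma=O(k)$ in every halving step.

Now draw signs until the split is balanced, which at most doubles any failure probability. By (11), one sign changes the supremum in (12) by $O(k^2/n)$. By (12) and McDiarmid's inequality, a step on $n$ rows has relative error at most
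$$
Cn^{-1/2}\big(k^3\log^2n+k^2\sqrt{\log(1/\zeta)}\big),
$$
except with probability $2\zeta$.

In (b), let $\zeta$ be the reciprocal of the current number of rows. These probabilities sum to $O(1/M)$. In (a), an input with $n$ rows requires $O(\log^2n)$ steps, so let $\zeta$ be a small multiple of $1/\log^2n$. Repeating Appendix B.3 with this error bound proves (d). ∎

## Appendix C: Proof of Theorem 2

We use a theorem of Bourgain, Lindenstrauss and Milman [28]. If a sum of $N$ segments in $\mathbb R^k$ lies between a Euclidean ball and its dilation by $1+\varepsilon$, then $N\ge c_k\varepsilon^{-2(k-1)/(k+2)}$. We repeat this obstruction at separated scales, a device used for Huber sensitivities in [29].

Take $\kappa=1$, which is no loss after scaling $X$. Increasing $\varepsilon$ by at most a factor two, assume that $1/\varepsilon$ is an integer. Let $\mu_k$ be the mean of $|y_1|$ on the unit sphere in $\mathbb R^k$. For small $\varepsilon$, random sampling and a net argument give $n_0=\varepsilon^{-3}$ unit vectors $y_i$ such that
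$$
\Big|\frac1{n_0}\sum_i|\langle y_i,u\rangle|-\mu_k\Big|\le\varepsilon\qquad\text{for all unit }u .
$$
Let $J=\lfloor\log n/(6\log(1/\varepsilon))\rfloor\ge1$. For $0\le\ell<J$, block $\ell$ consists of $\varepsilon^{-6\ell}$ copies of each vector $\varepsilon^{4\ell}y_i$. There are at most $n$ vectors in total. Turn each vector $y$ into the row $(y,\dots,y,0)$, with $R$ copies of $y$, and pad with zero rows.

For $\|a\|\ge1$, define $A$ by $Az=(z,\dots,z,\langle a,z\rangle)$. The row of $y$ then has cost
$$
f_A=\min_z\ R\,\rho_{\mathrm H}(y-z)+\rho_{\mathrm H}(\langle a,z\rangle).
$$
Lemma 1(ii) and Definition 1 give $\rho_{\mathrm H}(\langle a,y-z\rangle)\le\|a\|^2\rho_{\mathrm H}(y-z)$. Taking $z=y$ for the first inequality below, and using Lemma 1(i) with Cauchy–Schwarz for the second, we obtain
$$
f_A\le\rho_{\mathrm H}(\langle a,y\rangle)\le(1+\|a\|^2/R)\,f_A .
$$
Choose $R=\varepsilon^{-8J}$. An $\varepsilon$-sketch then preserves $\sum_y\rho_{\mathrm H}(\langle a,y\rangle)$ within a factor $1\pm O(\varepsilon)$ for all $a=\varepsilon^{-4\ell-1}u$ with $\ell<J$ and $\|u\|=1$.

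Let $\pi_h$ be the measure that gives $y_i$ the total weight of its copies in block $h$, divided by $n_0\varepsilon^{-6h}$. Write $|\pi_h|$ for its mass. After division by $n_0\varepsilon^{-6\ell-1}$, the weighted sum at $a=\varepsilon^{-4\ell-1}u$ is
$$
\Psi_\ell(u)=\sum_{h<J}\varepsilon^{6(\ell-h)+1}\int\rho_{\mathrm H}\big(\varepsilon^{4(h-\ell)-1}\langle y,u\rangle\big)\,d\pi_h(y).
$$
The bounds $|y|-\frac12\le\rho_{\mathrm H}(y)\le\min\{|y|,y^2\}$ show that:

- the term $h=\ell$ is within $\varepsilon|\pi_\ell|$ of $\int|\langle y,u\rangle|\,d\pi_\ell$;
- a term $h<\ell$ is at most $\varepsilon^{2(\ell-h)}|\pi_h|$;
- a term $h>\ell$ is at most $\varepsilon^{2(h-\ell)-1}|\pi_h|$.

For the full data all masses equal one, so $\Psi_\ell(u)=\mu_k+O(\varepsilon)$. The same must hold for the sketch. Averaging its term $h=\ell$ over $u$ gives $(\mu_k-\varepsilon)|\pi_\ell|\le\mu_k+O(\varepsilon)$, so all its masses are at most two. Consequently,
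$$
\int|\langle y,u\rangle|\,d\pi_\ell(y)=\mu_k+O(\varepsilon)\qquad\text{for every }\ell\text{ and every unit }u .
$$
The left side is the support function of a sum of segments, one for each atom of $\pi_\ell$. By [28], each of the $J$ blocks retains at least $c_k\varepsilon^{-2+6/(k+2)}$ rows.

For the $\ell_1$ loss, use block $0$ alone with $R=1$. Then $f_A=|\langle a,y\rangle|$ for unit $a$, and [28] applies directly. ∎

## Appendix D: Proof of Theorem 3

Let $E=\eta\kappa^2np$ for the Huber loss, and $E=0$ for the $\ell_1$ loss.

**Reduction.** Apply part (c) of Appendix B.3, without a penalty, to the rows of $X$. Since $\psi\ge0$, the row-weighted version of (1) has infimum $\Phi_1\le(1+\varepsilon)\Phi_*+E$.

Now treat the columns of the retained rows as the data points. Their coordinate losses are $w_i\rho$, with $\sum_iw_i\le n$. Projecting out the loadings gives exactly the penalized function of Appendix A.1, with the score matrix in the role of $A$.

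If a column has loss at most $\alpha$, zero loadings are optimal for it whatever the scores. Set such columns aside and record their constant cost. The other columns satisfy the assumption of Appendix A.1, so part (c) applies to them with penalty $\alpha$. The resulting *core* problem, including the constant, has infimum $\Phi_2\le(1+\varepsilon)\Phi_1+E$.

By Appendix B.4, both sketches succeed with probability at least $4/5$. The core has $m=\mathrm{poly}(k/\varepsilon,\log(1/\eta),\log\log(np))$ rows and columns.

**Solving the core.** If the core has no columns, it is trivial. Otherwise $\Phi_2\ge\alpha$. With auxiliary variables for the residuals and the terms of the objective, the condition that the cost is at most a given number is a Boolean combination of polynomial inequalities. It has bounded degree, size $\mathrm{poly}(m)$, and $\mathrm{poly}(m)$ variables.

Such a system can be decided in time $\exp(\mathrm{poly}(m))$ times a polynomial in its bit length. If it is feasible, it has a solution whose norm has logarithm bounded in the same way. That solution can be approximated with a further factor polynomial in the number of requested bits [30].

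Bisection gives a solution of cost at most $\Phi_2+\varepsilon\alpha/2$. With its loadings fixed, the cost is Lipschitz in the scores. Rounding the scores within the same time bound gives rational scores $\widetilde Z$ whose projected core cost is at most $\Phi_2+\varepsilon\alpha\le(1+\varepsilon)\Phi_2$.

**Lifting.** With $\widetilde Z$ fixed, compute optimal loadings for all $p$ columns by trying the $2^k$ supports and solving a convex regression for each. By the column sketch, the resulting $A$ has row-weighted objective at most
$$
\Phi'=\frac{(1+\varepsilon)\Phi_2+E}{1-\varepsilon}.
$$
Then compute optimal scores for all $n$ rows. By the row sketch, the final objective is at most
$$
\frac{\Phi'+E}{1-\varepsilon}\le(1+O(\varepsilon))\Phi_*+O(E).
$$
Rescaling $\varepsilon$ and $\eta$ gives the stated guarantee. Finally, $\exp((a\log\log N)^C)\le\exp(a^{2C})\cdot O(N)$, so the iterated logarithm in $m$ is absorbed into the polynomial factor of the running time. ∎
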